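\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\boldsymbol{\tau}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Infinitely many Mar\v{c}enko-Pastur laws for Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux, Espana and Smerlak (2025) found that the Kendall correlation matrix of $p$ independent features observed $n$ times has limiting spectrum $(1/3)Y_{q'}$ when $p\sim q'n^2/2$, where $Y_{q'}$ is a Mar\v{c}enko-Pastur variable. We determine how much of this law survives weak correlations, for i.i.d.\ observations with a Gaussian copula. There are explicit constants $1/3=\alpha_0>\alpha_1>\cdots$, tending to $0$, such that if all correlations are $o(n^{-1/(2s+2)})$, every limit of the spectrum stochastically dominates $\alpha_sY_{q'}$. This bound is attained for every $s$: a noiseless model with $d$ factors and random loadings, $d^s\ll n\ll d^{s+1}$, has limiting spectrum exactly $\alpha_sY_{q'}$. We also compute the limit of this model at the transitions $n\asymp d^s$. In particular, the law $(1/3)Y_{q'}$ persists for correlations $o(n^{-1/2})$, and the exponent $1/2$ cannot be lowered.
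\end{abstract}

\section{Introduction}

The Mar\v{c}enko-Pastur (MP) law $Y_q$ \cite{MP} is the usual benchmark for the spectrum of a large correlation matrix. For the Kendall matrix $\bt$ of $p$ independent features observed $n$ times, two such benchmarks are known. When $p/n\to q$, the eigenvalues are distributed like $1/3+(2/3)Y_q$ \cite{BLR}. When $2p/n^2\to q'$, they are distributed like $(1/3)Y_{q'}$ \cite{BES}. In both cases, $1/3$ is the variance left in $\sign(x-y)$ once the linear terms of its Hoeffding decomposition are removed.

Exact independence is a lot to ask of order $n^2$ features, and one would like to know how far it can be relaxed. In the linear regime, \cite{LWW} obtained the limiting spectral distribution (LSD) of $\bt$ for dependent data whose population Kendall matrix has bounded norm, and \cite{BBES} treated Spearman matrices under latent scale mixtures. Their arguments suggest a guess for the quadratic regime. The $\binom n2$ Hoeffding remainders are always uncorrelated, so one might treat them as independent, and expect $(1/3)Y_{q'}$ whenever their covariance is close to $I/3$.

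We show that this guess is wrong and find the sharp statement that replaces it, for Gaussian copulas. Theorem~\ref{thm:lower} gives a lower bound $\alpha_sY_{q'}$ on the spectrum under a single moment condition on the correlations, which holds if they are all $o(n^{-1/(2s+2)})$. Theorem~\ref{thm:steps} shows that factor models attain the bound. It follows that every law $\alpha Y_{q'}$ with $0<\alpha\le1/3$ is the LSD of Kendall matrices of features whose correlations are all polynomially small. Theorem~\ref{thm:critical} describes the passage from one constant to the next and shows that the moment condition cannot be relaxed from ``vanishing'' to ``small''. These results concern the bulk of the spectrum, not its extreme eigenvalues.

Several ingredients have precedents. For kernel and random feature matrices in polynomial scalings, low Hermite degrees are known to have low rank while high degrees act as noise \cite{GMMM,LY,HLM}. For independent features in the linear regime, \cite{Bao} compared the Hoeffding remainder with Gaussian noise. Hadamard products of covariance matrices in the quadratic regime are studied in \cite{AB,BZ}. Closest to Theorem~\ref{thm:critical} is \cite{BP}, where a classical convolution of MP laws appears in the spectrum of the neural tangent kernel. The main new step here is Proposition~\ref{prop:noise}, a Gaussian replacement for deterministic correlation matrices, for which neither the rows nor the columns of the sign matrix are independent.

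\section{Main results}

\paragraph{Kendall Correlation Matrix.}
Let $\x_1,\dots,\x_n$ be i.i.d.\ $N(0,\Sigma)$ vectors, where $\Sigma=\Sigma^{(n)}$ is a deterministic $p\times p$ correlation matrix, possibly singular. Kendall's tau is unchanged by strictly increasing transformations of the coordinates, so this covers every Gaussian copula with continuous marginals. Scalar functions act on vectors entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\begin{definition}[Kendall Correlation Matrix]
Put $M=n(n-1)/2$ and $\theta(\x,\y)=M^{-1/2}\sign(\x-\y)$. Let $\Theta$ be the $p\times M$ matrix with columns $\theta(\x_i,\x_j)$, $i<j$. Then $\bt=\Theta\Theta^\top$.
\end{definition}

We write $F^{\bt}(\lambda)$ for the fraction of eigenvalues of $\bt$ that are at most $\lambda$, the empirical spectral distribution (ESD). An LSD is a deterministic almost sure weak limit of the ESDs. Throughout the paper,
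\begin{equation}\label{eq:regime}
n\to\infty,\qquad p/M\to q'\in(0,\infty).
\end{equation}

\paragraph{Hermite Constants.}
Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal for $N(0,1)$, and expand
\begin{equation}\label{eq:hermite}
\sign(x-y)=\sum_{k,l\ge0}c_{kl}\,h_k(x)h_l(y),\qquad c_{lk}=-c_{kl}.
\end{equation}
Take independent standard Gaussian pairs $(x,x')$ and $(y,y')$ with correlations $u$ and $v$. The arcsine formula for $\E[\sign(x-y)\sign(x'-y')]$ gives
\begin{equation}\label{eq:gen}
\sum_{k,l\ge0}c_{kl}^2\,u^kv^l=\frac2\pi\arcsin\frac{u+v}{2}.
\end{equation}
Thus $\sum c_{kl}^2=1$, and $c_{kl}\ne0$ exactly when $k+l$ is odd.

\begin{definition}
For an integer $s\ge0$, let
\[
\alpha_s:=\sum_{k,l>s}c_{kl}^2,\qquad \beta_s:=\sum_{l>s}c_{sl}^2 .
\]
\end{definition}

We have $\alpha_0=1/3$ and $\alpha_{s-1}=\alpha_s+2\beta_s$, and $\alpha_s$ decreases strictly to $0$. For instance,
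\[
\alpha_1=\frac13-\frac2\pi\Big(\frac2{\sqrt3}-1\Big)\approx0.2348 .
\]

\paragraph{Limiting Spectral Distributions.}
Our starting point is the case of independent features.

\begin{theorem}[Theorem 2 of \cite{BES}]\label{thm:BES}
If $\Sigma=I$ and \eqref{eq:regime} holds, the LSD of $\bt$ is the law of $(1/3)Y_{q'}$.
\end{theorem}

We measure the strength of the correlations by the conditions
\begin{equation}
\frac1p\sum_{a\ne b}\Sigma_{ab}^{\,4(s+1)}\longrightarrow0 .\tag{C$_s$}
\end{equation}
They become weaker as $s$ grows, and (C$_s$) holds if $\max_{a\ne b}|\Sigma_{ab}|=o(n^{-1/(2s+2)})$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $s\ge0$ and assume \eqref{eq:regime} and \textup{(C$_s$)}. Then, almost surely,
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}F^{\bt}(\lambda)\le\PP(\alpha_sY_{q'}\le\lambda)\qquad\text{for all }\lambda\ge0 .
\end{equation}
If $s=0$, the LSD exists and is the law of $(1/3)Y_{q'}$.
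\end{theorem}

For $q'<1$ and any $\varepsilon>0$, all but $o(p)$ eigenvalues therefore exceed $\alpha_s(1-\sqrt{q'})^2-\varepsilon$. This holds even though the rank of $\Sigma$ may be a small power of $p$, as in the following example. Draw i.i.d.\ loadings $w_1,\dots,w_p\sim N(0,I_d)$, with $d=d(n)$, and regard
\begin{equation}\label{eq:factor}
(\Sigma_0)_{ab}=\frac{\langle w_a,w_b\rangle}{\|w_a\|\,\|w_b\|}
\end{equation}
as fixed before the data are sampled. This is the correlation matrix of a model with $d$ factors and no idiosyncratic noise.

\begin{theorem}[The bound is attained]\label{thm:steps}
Fix $s\ge0$ and $t\in[0,1]$, and assume \eqref{eq:regime}. Let $\Sigma_0$ be correlation matrices that satisfy \textup{(C$_s$)} and have rank at most $d$, where $d^s=o(n)$. Almost every realization of \eqref{eq:factor} qualifies if $d^s=o(n)$ and $n=o(d^{s+1})$. For $\Sigma=t\Sigma_0+(1-t)I$, the LSD of $\bt$ is the law of $\alpha_s(t)Y_{q'}$, where
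\[
\alpha_s(t)=\sum_{k,l\ge1}c_{kl}^2\,m_km_l,\qquad
m_k=\begin{cases}1-t^k,&k\le s,\\1,&k>s.\end{cases}
\]
In particular $\Sigma=\Sigma_0$ gives $\alpha_sY_{q'}$. The constants $\alpha$ for which $\alpha Y_{q'}$ is the LSD of some sequence satisfying \textup{(C$_s$)} are exactly those in $[\alpha_s,1/3]$.
\end{theorem}

Suppose, for example, that we only know that $\max_{a\ne b}|\Sigma_{ab}|\le n^{-\delta}$ for some $\delta>0$. Then \eqref{eq:lower} holds with $s=\lfloor1/(2\delta)\rfloor$. If $1/(2\delta)$ is not an integer, the bound is attained by \eqref{eq:factor} with $d=\lceil n^{2\delta}\log^2n\rceil$, whose off-diagonal entries are $O(\sqrt{\log n/d})$.

\begin{theorem}[Transitions]\label{thm:critical}
Fix $s\ge1$. Assume \eqref{eq:regime} and $s!\,n/d^s\to\gamma\in(0,\infty)$, and let $\Sigma=\Sigma_0$ be given by \eqref{eq:factor}. For almost every realization of the loadings,
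\begin{equation}\label{eq:critmoment}
\frac1p\sum_{a\ne b}\Sigma_{ab}^{\,4s}\longrightarrow\frac{(4s-1)!!\,q'\gamma^2}{2\,(s!)^2},
\end{equation}
and $\bt$ has an LSD $\rho_{s,\gamma}$. Its Stieltjes transform $\g(z)=\int(z-\lambda)^{-1}\rho_{s,\gamma}(d\lambda)$ is, for $\operatorname{Im}z>0$, the unique solution with $\operatorname{Im}\g<0$ of
\begin{equation}\label{eq:fixed}
\frac1{\g}=z-\E\Big[\frac{\Lambda}{1-q'\Lambda\,\g}\Big].
\end{equation}
Here $\Lambda=\alpha_s+\beta_s(Y_\gamma+Y'_\gamma)$, with $Y_\gamma,Y'_\gamma$ independent MP variables.
\end{theorem}

Expanding \eqref{eq:fixed} at $z=\infty$ shows that $\rho_{s,\gamma}$ has mean $\E\Lambda=\alpha_{s-1}$ and variance
\[
q'\,\E\Lambda^2=q'\big(\alpha_{s-1}^2+2\gamma\beta_s^2\big).
\]
It has the same mean as $\alpha_{s-1}Y_{q'}$ and a different variance, so it cannot dominate that law. Since $\gamma$ can be arbitrarily small in \eqref{eq:critmoment}, \emph{Theorem~\ref{thm:lower} becomes false, at every level, if the sum in its hypothesis is only required to stay below a positive constant.} In particular, the conclusion of Theorem~\ref{thm:BES} can fail when the root mean square correlation is $c\,n^{-1/2}$, however small $c>0$ is.

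The mechanism is a dimension count. The term $(k,l)$ of \eqref{eq:hermite} contributes the columns $h_k(\x_i)\circ h_l(\x_j)$ to $\Theta$. With $d$ factors, the vectors $h_k(\x_i)$ lie in a space of dimension at most $d^k$, so these columns span at most $nd^k$ dimensions. If $d^k\ll n$, the term affects a vanishing fraction of the $p\asymp n^2$ eigenvalues, and its variance $c_{kl}^2$ leaves the bulk. For independent features only the terms with $k=0$ or $l=0$ are lost, which leaves $\alpha_0=1/3$. When $d^s\ll n$, all terms with $\min(k,l)\le s$ are lost.

This count does not show that the remaining terms produce an MP law. Nor does it exclude that another $\Sigma$ makes the low and high degrees cancel. The next section settles both points. Section~\ref{sec:critical} treats the transitions, and Section~\ref{sec:numerics} evaluates the constants. Standard tools are collected in Appendix~\ref{app:rmt}.

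\section{Proof of Theorems \ref{thm:lower} and \ref{thm:steps}}

We compare random $p\times M$ matrices through a distance $\dist(A,B)$ between their expected singular value distributions. It metrizes weak convergence and satisfies (Lemma~\ref{lem:dist})
\begin{equation}\label{eq:dist}
\dist(A,B)\le\frac{\E\rank(A-B)}p,\qquad \dist(A,B)^2\le\frac{\E\|A-B\|_F^2}p .
\end{equation}
It suffices to study $\E F^{\bt}$, since Appendix~\ref{app:as} shows that for each $\lambda$
\begin{equation}\label{eq:as}
F^{\bt}(\lambda)-\E F^{\bt}(\lambda)\longrightarrow0\quad\text{almost surely.}
\end{equation}

Let $K_k=\Sigma^{\circ k}$, so that $K_0$ is the all-ones matrix. For $\x\sim N(0,\Sigma)$,
\begin{equation}\label{eq:orth}
\E\big[h_k(\x)h_l(\x)^\top\big]=\mathbf 1_{k=l}\,K_k .
\end{equation}
Given deterministic orthogonal projections $\Pi_k$ commuting with $K_k$, we refine the Hoeffding decomposition to $\theta=\ell+r$, where
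\begin{equation}\label{eq:r}
r(\x,\y)=\frac1{\sqrt M}\sum_{k,l}c_{kl}\,\big(\Pi_kh_k(\x)\big)\circ\big(\Pi_lh_l(\y)\big).
\end{equation}
Since $0\preceq\Pi_kK_k\preceq K_k$, the entries of $\Pi_kK_k$ are bounded by $1$ in absolute value. For independent $\x,\y$, the series \eqref{eq:r} is orthogonal and converges in $L^2$, and $\E[rr^\top]=T/M$ with
\[
T=\sum_{k,l}c_{kl}^2\,(\Pi_kK_k)\circ(\Pi_lK_l).
\]
Let $L$ and $R$ have columns $\ell(\x_i,\x_j)$ and $r(\x_i,\x_j)$, so that $\Theta=L+R$. The following proposition, proved in Appendix~\ref{app:prop}, replaces $R$ by independent noise.

\begin{proposition}\label{prop:noise}
Assume \eqref{eq:regime}. Suppose that $\|\Sigma\|=O(p^{1-\kappa})$ for some $\kappa>0$, and that $\|\Pi_kK_k\|_F^2=o(n^3)$ for each $k$. Let $Z$ be a $p\times M$ matrix with i.i.d.\ $N(0,1)$ entries, independent of the data. Then
\[
\dist\big(\Theta,\;L+M^{-1/2}T^{1/2}Z\big)\longrightarrow0 .
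\]
\end{proposition}

The dimension count takes the following form.

\begin{lemma}\label{lem:rank}
Let $P$ be a $p\times p$ matrix and $f,g:\R^p\to\R^p$. The matrix with columns $(Pf(\x_i))\circ g(\x_j)$, $i<j$, has rank at most $n\rank P$. The same holds with $i$ and $j$ exchanged.
\end{lemma}

\begin{proof}
The columns lie in the span of the vectors $v\circ g(\x_j)$, where $j\le n$ and $v$ runs over a basis of the range of $P$.
\end{proof}

We record three consequences of (C$_s$). First, H\"older's inequality gives $\|\Sigma-I\|_F^2=o(p^{2-1/(2s+2)})$, so we may take $\kappa=1/(4s+4)$. Second, for $k>s$,
\begin{equation}\label{eq:high}
\|K_k\|_F^2\le p+p\Big(\sum_{a\ne b}\Sigma_{ab}^{4s+4}\Big)^{1/2}=o(p^{3/2})=o(n^3).
\end{equation}
Third, since $k+l\ge2s+2$ for $k,l>s$,
\begin{equation}\label{eq:Thigh}
\Big\|\sum_{k,l>s}c_{kl}^2K_{k+l}-\alpha_sI\Big\|_F^2\le\sum_{a\ne b}\Sigma_{ab}^{4s+4}=o(p).
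\end{equation}
Note also that $\|T^{1/2}-\sqrt\alpha I\|_F^2\le\|T-\alpha I\|_F^2/\alpha$ for $\alpha>0$. Under the hypotheses of Proposition~\ref{prop:noise}, \eqref{eq:dist} therefore gives
\begin{equation}\label{eq:white}
\|T-\alpha I\|_F^2=o(p)\quad\Longrightarrow\quad\dist\big(\Theta,\;L+\sqrt{\alpha/M}\,Z\big)\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Pi_k=0$ for $k\le s$ and $\Pi_k=I$ for $k>s$. By \eqref{eq:high}--\eqref{eq:white}, $\dist(\Theta,B)\to0$ for $B=L+\sqrt{\alpha_s/M}\,Z$. Adding a fixed matrix to a Gaussian one stochastically increases its singular values (Lemma~\ref{lem:PO}). Conditioning on $L$, we obtain for $\lambda<\lambda'$
\[
\limsup\E F^{\bt}(\lambda)\le\limsup\E F^{BB^\top}(\lambda')
\le\limsup\E F^{\alpha_sZZ^\top/M}(\lambda')\le\PP(\alpha_sY_{q'}\le\lambda'),
\]
where the last step is the MP theorem. Together with \eqref{eq:as} at rational points, monotonicity and right continuity, this proves \eqref{eq:lower}.

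If $s=0$, then $\ell(\x,\y)$ has the form $f(\x)-f(\y)$. Hence $\rank L\le n=o(p)$, and $L$ can be dropped by \eqref{eq:dist}. The LSD is then the law of $\alpha_0Y_{q'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The matrix $\Sigma$ satisfies (C$_s$). With the convention $t^0=1$, so that $m_0=0$, we have $K_k=t^k\Sigma_0^{\circ k}+(1-t^k)I$. For $k\le s$, let $\Pi_k$ project onto the kernel of $\Sigma_0^{\circ k}$. Then
\[
\Pi_kK_k=m_k\Pi_k,\qquad\rank(I-\Pi_k)\le d^s\qquad(k\le s).
\]
For $k>s$, let $\Pi_k=I$. The hypotheses of Proposition~\ref{prop:noise} hold, by \eqref{eq:high} and $\|m_k\Pi_k\|_F^2\le p$.

In each term of $\ell=\theta-r$, use the identity
\begin{equation}\label{eq:split}
u\circ v-(\Pi_ku)\circ(\Pi_lv)=\big((I-\Pi_k)u\big)\circ v+(\Pi_ku)\circ\big((I-\Pi_l)v\big).
\end{equation}
Sum the first term over $l$ for fixed $k\le s$, and the second over $k$ for fixed $l\le s$. Lemma~\ref{lem:rank} gives $\rank L\le2(s+1)nd^s=o(p)$.

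Next we identify $T$. If $k\le s$, then for every $l$
\[
\big\|(\Pi_kK_k)\circ(\Pi_lK_l)-m_km_lI\big\|_F
\le\|I-\Pi_k\|_F+\big\|I\circ(\Pi_lK_l)-m_lI\big\|_F\le2d^{s/2}.
\]
The same bound holds if $l\le s$. With \eqref{eq:Thigh}, this yields $\|T-\alpha_s(t)I\|_F^2=o(p)$. Now \eqref{eq:white}, the rank bound and the MP theorem show that the LSD is the law of $\alpha_s(t)Y_{q'}$.

For the example \eqref{eq:factor}, $a\ne b$ and even $m$,
\begin{equation}\label{eq:sphere}
\E(\Sigma_0)_{ab}^m=\frac{(m-1)!!}{d(d+2)\cdots(d+m-2)} .
\end{equation}
By rotation invariance, the entries above the diagonal are pairwise independent. The sum of their $m$th powers thus has variance $O(p^{-2})$ times its squared mean. When $d\to\infty$, Chebyshev's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{eq:moments}
\frac1p\sum_{a\ne b}(\Sigma_0)_{ab}^m\sim(m-1)!!\;p\,d^{-m/2}\quad\text{almost surely.}
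\end{equation}
With $m=4s+4$, this is (C$_s$) when $n=o(d^{s+1})$. The spherical cap bound $\PP(|(\Sigma_0)_{ab}|>u)\le2e^{-du^2/2}$ also shows that the off-diagonal entries are almost surely $O(\sqrt{\log n/d})$, uniformly.

Finally, $\alpha_s(t)$ is continuous, with $\alpha_s(0)=1/3$ and $\alpha_s(1)=\alpha_s$, so every constant in $[\alpha_s,1/3]$ occurs. Theorem~\ref{thm:lower} excludes smaller ones. To exclude larger ones, take $\Pi_0=0$ and $\Pi_k=I$ for $k\ge1$. For any $\Sigma$ we then have $\rank L\le n$ and $\E\|R\|_F^2=p/3$. By Fatou's lemma, every LSD of $\bt$ has mean at most $1/3$.
\end{proof}

Theorem~\ref{thm:steps} refutes the guess described in the introduction. Take \eqref{eq:factor} with $n^{2/3}\ll d\ll n$. The Hoeffding remainders have covariance $\sum_{k,l\ge1}c_{kl}^2K_{k+l}$, in which $k+l\ge3$. Its squared Frobenius distance to $I/3$ is at most $\sum_{a\ne b}\Sigma_{ab}^6$, which is $o(p)$ by \eqref{eq:moments}. Independent Gaussian columns with this covariance would give $(1/3)Y_{q'}$. The true limit is $\alpha_1Y_{q'}$, almost $30\%$ smaller.

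\section{Proof of Theorem \ref{thm:critical}}\label{sec:critical}

Equation~\eqref{eq:critmoment} is \eqref{eq:moments} with $m=4s$. To find the LSD, realize the data as $x_{ai}=\langle w_a,z_i\rangle/\|w_a\|$ with i.i.d.\ factors $z_i\sim N(0,I_d)$. In this section $\E$ averages over both loadings and factors. By Appendix~\ref{app:as}, it suffices to prove that $\E F^{\bt}$ converges. Given the factors, the rows of $\Theta$ are i.i.d. As in \cite{BaiZhou,BP}, we study their covariance and their quadratic forms.

\paragraph{Step 1: removing the low degrees.}
Put $u_i=z_i/\|z_i\|$ and $\Gamma_{ij}=\langle u_i,u_j\rangle$. For a loading vector $w$, put $y_i=\langle w,u_i\rangle$. Define the Wick polynomials $W_{kl}$ by
\begin{equation}\label{eq:wick}
\exp\Big(\xi y+\xi'y'-\frac{\xi^2+\xi'^2}2-\varrho\,\xi\xi'\Big)
=\sum_{k,l}\frac{\xi^k\xi'^{\,l}}{\sqrt{k!\,l!}}\,W_{kl}(y,y';\varrho),
\end{equation}
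and abbreviate $W_{kl}^{ij}=W_{kl}(y_i,y_j;\Gamma_{ij})$. Note that $W_{kl}(y,y';0)=h_k(y)h_l(y')$.

Fix $D>s$ and let $\omega_D^2=\sum_{\max(k,l)>D}c_{kl}^2$. For $i\ne j$, the vector
\[
\big(\langle w,z_i\rangle/\sqrt d,\ \langle w,z_j\rangle/\sqrt d,\ y_i,\ y_j,\ \Gamma_{ij}\big)
\]
has bounded moments of all orders. It converges in law to $(g,g',g,g',0)$, with $g,g'$ independent standard Gaussians. Hence
\[
\E\Big(\sign\langle w,z_i-z_j\rangle-\sum_{k,l\le D}c_{kl}W_{kl}^{ij}\Big)^2\longrightarrow\omega_D^2 .
\]
For fixed $w$ and $u_j$, \eqref{eq:wick} expresses $W_{kl}^{ij}$ as a polynomial of degree at most $k$ in $u_i$. The corresponding $p\times M$ matrix thus has rank at most $n(d+1)^k$, which is $o(p)$ if $k<s$. The same applies if $l<s$. Let
\[
V_{ij}(w)=\sum_{s\le k,l\le D}c_{kl}W_{kl}^{ij}=-V_{ji}(w),
\]
and let $B$ have rows $M^{-1/2}(V_{ij}(w_a))_{i<j}$. By \eqref{eq:dist}, $\limsup\dist(\Theta,B)\le\omega_D$.

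\paragraph{Step 2: covariance of a row.}
Let $\Omega=\E[VV^\top\mid z]$. Put $\alpha'=\sum_{s<k,l\le D}c_{kl}^2$ and $\beta'=\sum_{s<l\le D}c_{sl}^2$. Identify $\R^M$ with the antisymmetric $n\times n$ matrices $\Xi$, and define
\begin{equation}\label{eq:Omega}
\Omega_D\,\Xi=\alpha'\,\Xi+\beta'\big(\Gamma^{\circ s}\,\Xi+\Xi\,\Gamma^{\circ s}\big).
\end{equation}
The diagonal entries of $\Omega_D$ equal $\alpha'+2\beta'$. Its entry between $(ij)$ and $(ij')$ is $\beta'\Gamma_{jj'}^s$ for $j\ne j'$, and its entries between disjoint pairs vanish. We claim that
\begin{equation}\label{eq:cov}
\E\|\Omega-\Omega_D\|_F^2=O(n^2/d)=o(M).
\end{equation}

Multiplying two copies of \eqref{eq:wick} and integrating over $w$ gives
\[
\E\big[W_{kl}^{ij}W_{k'l'}^{i'j'}\mid z\big]
=\sum\frac{\sqrt{k!\,l!\,k'!\,l'!}}{e_1!\,e_2!\,e_3!\,e_4!}\;
\Gamma_{ii'}^{e_1}\Gamma_{ij'}^{e_2}\Gamma_{ji'}^{e_3}\Gamma_{jj'}^{e_4}.
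\]
The sum is over nonnegative integers with $e_1+e_2=k$, $e_3+e_4=l$, $e_1+e_3=k'$ and $e_2+e_4=l'$. By \eqref{eq:sphere} and H\"older's inequality, a monomial of degree $m$ in off-diagonal entries of $\Gamma$ has mean square $O(d^{-m})$. There are three cases.
\begin{itemize}
\item \emph{Disjoint pairs.} The degree is $k+l\ge2s+1$, because $c_{ss}=0$. These entries contribute $O(n^4d^{-2s-1})$ to \eqref{eq:cov}.
\item \emph{One common index.} By antisymmetry, assume $i=i'$. The off-diagonal degree is $l+e_2=l'+e_3$. It is at least $s+1$ unless $l=l'=s$, $e_2=e_3=0$ and $k=k'$. These exceptional terms add up to $\beta'\Gamma_{jj'}^s$. The others contribute $O(n^3d^{-s-1})$.
\item \emph{Equal pairs.} The terms with $e_2=e_3=0$ add up to $\alpha'+2\beta'$. The others contribute $O(n^2d^{-1})$.
\end{itemize}
Since $d^s\asymp n$, this proves \eqref{eq:cov}. Likewise $\E\|\Omega_D\|_F^2=O(n^2+n^3d^{-s})=O(M)$.

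\paragraph{Step 3: Gaussian rows.}
Condition on $z$, and let $A$ be a fixed $M\times M$ matrix with $\|A\|\le1$. The Jacobian $\partial V/\partial y$ has at most two nonzero entries per row and $n-1$ per column. Its squared norm is therefore at most $2n$ times its largest squared entry. The entries are polynomials of bounded degree, with bounded coefficients, in the standard Gaussians $y_i$. Also $\|\partial y/\partial w\|^2=\|\Gamma\|$ and $\E[\|V\|^4\mid z]=O(M^2)$. The Poincar\'e inequality and \eqref{eq:max} give
\[
\Var\big(V^\top AV/M\mid z\big)\le n^{o(1)}\,\|\Gamma\|/n .
\]
The right side tends to $0$ in mean, because $\E\|\Gamma\|/n\le(1/n+1/d)^{1/2}=O(n^{-1/(2s)})$. Moreover $|\tr A(\Omega-\Omega_D)|\le\sqrt M\,\|\Omega-\Omega_D\|_F$. Thus
\begin{equation}\label{eq:rowqf}
\E\sup_{\|A\|\le1}\E\Big[\frac{|V^\top AV-\tr(A\Omega_D)|}{M}\;\Big|\;z\Big]\longrightarrow0 .
\end{equation}
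The same holds for a conditionally $N(0,\Omega_D)$ vector, whose quadratic form has variance at most $2\|\Omega_D\|_F^2$.

Fix $\eta>0$ and replace the rows of $B$, one at a time, by those of $M^{-1/2}Z\Omega_D^{1/2}$. A row $M^{-1/2}V$ contributes $\log(1+\eta V^\top AV/M)$ to $\log\det(I+\eta B^\top B)$. Here $A=(I+\eta B_-^\top B_-)^{-1}$ and $B_-$ consists of the other rows, so $A$ is conditionally independent of $V$. By \eqref{eq:rowqf}, each of the $p$ replacements changes the expected log-determinant by $o(1)$, uniformly. Lemma~\ref{lem:dist} gives $\dist(B,M^{-1/2}Z\Omega_D^{1/2})\to0$.

Define $\Omega_\infty$ by \eqref{eq:Omega} with $\alpha_s,\beta_s$ in place of $\alpha',\beta'$. The difference $\Omega_\infty-\Omega_D$ is positive semidefinite, with trace at most $M\omega_D^2$. Adding independent Gaussian rows to pass from $\Omega_D$ to $\Omega_\infty$ therefore costs at most $\omega_D$ in \eqref{eq:dist}. Letting $D\to\infty$, we get
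\begin{equation}\label{eq:critgauss}
\dist\big(\Theta,\;M^{-1/2}Z\Omega_\infty^{1/2}\big)\longrightarrow0 .
\end{equation}

\paragraph{Step 4: the limit.}
The matrix $\Gamma^{\circ s}$ is the Gram matrix of the tensors $u_i^{\otimes s}$. Replace $u_i^{\otimes s}$ by $d^{-s/2}z_i^{\otimes s}$, and set to zero its $O(d^{s-1})$ coordinates with a repeated index. The mean squared change in each tensor is $o(1)$, so the limit of the ESD is unaffected, by the Hoffman--Wielandt inequality. The new Gram matrix is $s!\,d^{-s}\mathcal X^\top\mathcal X$, with $\mathcal X$ as in Lemma~\ref{lem:known}(ii). Hence the ESD of $\Gamma^{\circ s}$ converges in probability to the law of $Y_\gamma$.

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\Gamma^{\circ s}$, those of $\Omega_\infty$ are $\alpha_s+\beta_s(\lambda_i+\lambda_j)$, $i<j$. Their empirical distribution converges in probability to the law of $\Lambda$. Lemma~\ref{lem:known}(i) and \eqref{eq:critgauss} complete the proof.\qed

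\section{Numerics}\label{sec:numerics}

The constants follow from \eqref{eq:gen}. Extracting the coefficient of $u^s$ at $v=1$ gives
\[
\beta_s=\frac{2}{\pi}\,\frac{\arcsin^{(s)}(1/2)}{2^s\,s!}-\sum_{l<s}c_{sl}^2 .
\]
The table lists the first steps for the model \eqref{eq:factor}, with the support of $\alpha_sY_{q'}$ at $q'=1/2$. Its entries are evaluations of the limiting formulas, not simulations.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccccc}
\hline
$s$ & number of factors & $\beta_s$ & $\alpha_s$ & support\\
\hline
$0$ & $d\gg n$ & $\frac13$ & $0.3333$ & $[0.029,\,0.971]$\\
$1$ & $n^{1/2}\ll d\ll n$ & $\frac1\pi\big(\frac2{\sqrt3}-1\big)$ & $0.2348$ & $[0.020,\,0.684]$\\
$2$ & $n^{1/3}\ll d\ll n^{1/2}$ & $\frac1\pi\big(\frac1{3\sqrt3}-\frac18\big)$ & $0.1919$ & $[0.016,\,0.559]$\\
$3$ & $n^{1/4}\ll d\ll n^{1/3}$ & $\frac1\pi\big(\frac2{9\sqrt3}-\frac{17}{192}\big)$ & $0.1666$ & $[0.014,\,0.485]$\\
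\hline
\end{tabular}
\end{center}

In every row $\tr\bt=p$. The fraction $1-\alpha_s$ of the trace that is missing from the bulk is carried by $o(p)$ eigenvalues.

\appendix

\section{RMT Reminders}\label{app:rmt}

The MP variable $Y_q$ has density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi q\lambda)$ on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt q)^2$, and an atom of mass $1-1/q$ at $0$ if $q>1$. Its mean is $1$ and its variance is $q$.

We use two facts about a standard Gaussian vector \cite{BLM,Janson}. The Poincar\'e inequality states that $\Var f\le\E\|\nabla f\|^2$. Hypercontractivity states that $\|f\|_{L^m}\le(m-1)^{D/2}\|f\|_{L^2}$ for polynomials of degree at most $D$ and $m\ge2$. Consequently, for a family of $n^{O(1)}$ polynomials $f_a$ of bounded degree and bounded $L^2$ norm,
\begin{equation}\label{eq:max}
\big\|\max_a|f_a|\big\|_{L^m}\le n^{o(1)}\qquad\text{for every fixed }m .
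\end{equation}

For a random $p\times M$ matrix $A$, let $\mu_A$ be the expected empirical distribution of the $p$ eigenvalues of $(AA^\top)^{1/2}$. We define $\dist(A,B)$ as the supremum of $|\int f\,d\mu_A-\int f\,d\mu_B|$ over monotone $1$-Lipschitz functions $f:[0,\infty)\to[0,1]$. It is at most the bounded Lipschitz distance, and ramp functions show that it is at least the square of the L\'evy distance. It therefore metrizes weak convergence.

\begin{lemma}\label{lem:dist}
The inequalities \eqref{eq:dist} hold. Moreover, suppose that $\E\|A\|_F^2+\E\|B\|_F^2=O(p)$ and that, for every $\eta>0$,
\[
\E\log\det(I+\eta AA^\top)-\E\log\det(I+\eta BB^\top)=o(p).
\]
Then $\dist(A,B)\to0$.
\end{lemma}

\begin{proof}
The first inequality follows by integration by parts from $\|F^{AA^\top}-F^{BB^\top}\|_\infty\le\rank(A-B)/p$ \cite[Theorem A.44]{BS}. The second follows from the Hoffman--Wielandt inequality $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$ for ordered singular values.

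For the last claim, $\mu_A$ and $\mu_B$ have bounded second moments. They are thus tight, and $\log(1+\eta\sigma^2)$ is uniformly integrable. Along any subsequence where both converge, the limits have the same integral of $\log(1+\eta\sigma^2)$ for all $\eta>0$. Differentiating in $\eta$ shows that the two laws of $\sigma^2$ have the same Stieltjes transform on the negative axis, so they coincide.
\end{proof}

\begin{lemma}\label{lem:known}
\textup{(i)} \textup{\cite{MP,SB}} Let $Z$ be a $p\times M$ standard Gaussian matrix with $p/M\to q'$. Let $\Omega\succeq0$ be independent of $Z$, with ESD converging weakly in probability to the law of a variable $\Lambda$. Then the ESD of $Z\Omega Z^\top/M$ converges weakly in probability to the law determined by \eqref{eq:fixed}.

\textup{(ii)} \textup{\cite[Theorem 1.5]{BVZ}} Fix $s\ge1$ and let $z_1,\dots,z_n$ be i.i.d.\ $N(0,I_d)$. Let $\mathcal X$ be the $\binom ds\times n$ matrix whose $i$th column lists the products of $s$ distinct coordinates of $z_i$. If $n/\binom ds\to\gamma\in(0,\infty)$, the ESD of $\mathcal X^\top\mathcal X/\binom ds$ converges weakly in probability to the law of $Y_\gamma$.
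\end{lemma}

The references state (i) for diagonal $\Omega$, to which it reduces by orthogonal invariance. They state (ii) for $\mathcal X\mathcal X^\top/n$, which has the same nonzero eigenvalues up to scale.

The next lemma and its proof go back to Perlman and Olkin \cite{PO}.

\begin{lemma}\label{lem:PO}
Let $L$ be a deterministic $p\times M$ matrix and $Z$ a standard Gaussian one. Then $\E F^{(L+Z)(L+Z)^\top}(\lambda)\le\E F^{ZZ^\top}(\lambda)$ for all $\lambda$.
\end{lemma}

\begin{proof}
The singular values $\sigma_1>\dots>\sigma_{\min(p,M)}>0$ of $Z$ have a density $f$ proportional to
\[
\prod_i\sigma_i^{|p-M|}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2).
\]
The ordered region is closed under coordinatewise maxima and minima, and $\partial_x\partial_y\log(x^2-y^2)=4xy/(x^2-y^2)^2\ge0$. Hence $f(\sigma\vee\sigma')f(\sigma\wedge\sigma')\ge f(\sigma)f(\sigma')$. By the FKG inequality for such densities \cite{KR}, coordinatewise nondecreasing functions of $\sigma$ are nonnegatively correlated.

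The singular values of $L+Z$ have density $\psi f$, where
\[
\psi(\sigma)=e^{-\|L\|_F^2/2}\;\E\exp\tr\big(L^\top O_1\diag(\sigma)\,O_2\big).
\]
Here $O_1,O_2$ are independent Haar orthogonal matrices and $\diag(\sigma)$ is $p\times M$. The function $\psi$ is convex and even in each coordinate, so it is nondecreasing in each $\sigma_i\ge0$. The number of $\sigma_i^2$ that are at most $\lambda$ is nonincreasing. Its covariance with $\psi$ is therefore at most $0$, which is the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:noise}}\label{app:prop}

We replace the columns of $R$ by Gaussian ones, one at a time. The difficulty is that column $(ij)$ depends on the $2(n-2)$ columns that share an index with it. Those columns contain the part $\ell$, on which nothing is assumed. We first control $\ell$ by a modification of small rank.

\paragraph{Step 1: truncation.}
Fix $D$ and $\varepsilon>0$, and put
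\[
Q_k=\Pi_k+(I-\Pi_k)\,\mathbf 1_{[0,n/\varepsilon]}(K_k).
\]
This is an orthogonal projection that commutes with $K_k$ and satisfies $Q_k\Pi_k=\Pi_k$. Since $\tr K_k=p$,
\begin{equation}\label{eq:Q}
\rank(I-Q_k)\le\frac{\varepsilon p}n,\qquad
\|Q_kK_k\|_F^2\le\|\Pi_kK_k\|_F^2+\frac{np}\varepsilon=O(n^3).
\end{equation}
From now on, implicit constants may depend on $D$ and $\varepsilon$. Define
\[
\theta'(\x,\y)=\frac1{\sqrt M}\sum_{k,l\le D}c_{kl}\,\big(Q_kh_k(\x)\big)\circ\big(Q_lh_l(\y)\big).
\]
Let $r'$ and $T'$ be the sums defining $r$ and $T$, restricted to $k,l\le D$, and let $\ell'=\theta'-r'$. The three kernels are antisymmetric in $(\x,\y)$, and \eqref{eq:orth} gives
\begin{equation}\label{eq:second}
\E[r'r'^\top]=T'/M,\qquad\E[r'\ell'^\top]=0 .
\end{equation}
Denote the corresponding matrices by $\Theta',R',L'$. Let $N$ and $N'$ be independent of the data, with i.i.d.\ columns of laws $N(0,T/M)$ and $N(0,T'/M)$. Since $T\succeq T'$, we can couple them so that $N-N'$ is independent of $N'$.

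Recall that $\omega_D^2=\sum_{\max(k,l)>D}c_{kl}^2$. Restricting to $k,l\le D$ changes each of $\Theta$, $R$ and $N$ by a matrix of mean squared Frobenius norm at most $p\,\omega_D^2$. Inserting the $Q_k$ is a change of rank at most $2(D+1)\varepsilon p$, by \eqref{eq:split} with $Q$ in place of $\Pi$, Lemma~\ref{lem:rank} and \eqref{eq:Q}. Hence
\[
\dist(\Theta,L+N)\le\dist(L'+R',\,L'+N')+4\omega_D+4(D+1)\varepsilon .
\]
We will let $n\to\infty$, then $\varepsilon\to0$, then $D\to\infty$. It remains to prove that $\dist(L'+R',L'+N')\to0$ for fixed $D$ and $\varepsilon$.

\paragraph{Step 2: estimates for one column.}
Each coordinate of $Q_kh_k(\x)$ or $\Pi_kh_k(\x)$ is a Gaussian polynomial of degree at most $k$ with second moment at most $1$. By hypercontractivity all its moments are bounded. So are those of $\|r'\|$ and $\|\ell'\|$, since $p/M$ is bounded.

Let $C_\theta(\x)=\E[\theta'\theta'^\top\mid\x]$, and define $C_r$ and $C_\ell$ in the same way. With $\varphi_l=\sum_{k\le D}c_{kl}Q_kh_k(\x)$,
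\[
C_\theta(\x)=\frac1M\sum_{l\le D}\diag(\varphi_l)\,Q_lK_l\,\diag(\varphi_l).
\]
The coordinates of $\varphi_l$ have bounded fourth moments, so
\[
\E\|C_\theta\|_F^2=O\Big(M^{-2}\max_{l\le D}\|Q_lK_l\|_F^2\Big).
\]
The same computation applies to $C_r$, with $\Pi$ in place of $Q$. Also $0\preceq C_\ell\preceq2C_\theta+2C_r$ and $T'/M=\E C_r$. The hypothesis of the proposition and \eqref{eq:Q} now give
\begin{equation}\label{eq:overlap}
\E\|C_\theta\|_F^2+\E\|C_\ell\|_F^2=O(1/n),\qquad
\|T'/M\|_F^2\le\E\|C_r\|_F^2=o(1/n).
\end{equation}

Next write $\x=\Sigma^{1/2}\xi$ and $\y=\Sigma^{1/2}\xi'$, with $\xi,\xi'$ standard Gaussian. The Jacobian in $\xi$ of a term of $\theta'$ is
\[
M^{-1/2}c_{kl}\,\diag\big(Q_lh_l(\y)\big)\,Q_k\,\diag\big(h_k'(\x)\big)\,\Sigma^{1/2}.
\]
By \eqref{eq:max}, its operator norm is at most $n^{o(1)}(\|\Sigma\|/M)^{1/2}\le p^{-\kappa/2+o(1)}$ in $L^4$. The same holds for the derivatives in $\xi'$, and for $r'$ and $\ell'$. The Poincar\'e inequality and \eqref{eq:second} give, uniformly over deterministic $A$ with $\|A\|\le1$,
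\begin{equation}\label{eq:qf}
\E\big|r'^\top Ar'-\tr(AT')/M\big|+\E\big|\ell'^\top Ar'\big|\longrightarrow0 .
\end{equation}

\paragraph{Step 3: the cavity estimate.}
Index the columns by pairs $f$, and let $g_f$ be the columns of $N'$. Consider any hybrid matrix in which each column $v_f$ is either $\ell'_f+r'_f$ or $\ell'_f+g_f$, the choice being deterministic. Fix $\eta>0$ and a pair $e=\{i,j\}$, and set
\[
G=\Big(I+\eta\sum_{f\ne e}v_fv_f^\top\Big)^{-1},\qquad
G_0=\Big(I+\eta\sum_{f\cap e=\emptyset}v_fv_f^\top\Big)^{-1},\qquad
S_i=\sum_{f\ni i,\,f\ne e}v_fv_f^\top .
\]
Define $S_j$ in the same way and put $\Delta=G_0-G$. All bounds below are uniform in $e$ and in the hybrid. Since $I-(I+X)^{-1}\preceq X$ for $X\succeq0$, we have
\begin{equation}\label{eq:Delta}
0\preceq\Delta\preceq I,\qquad\rank\Delta\le2n,\qquad\Delta\preceq\eta\,G_0(S_i+S_j)G_0 .
\end{equation}

Given $\x_i$, the columns in $S_i$ are independent. Each has conditional second moment matrix $C_\theta(\x_i)$ or $C_\ell(\x_i)+T'/M$. By \eqref{eq:overlap}, two distinct ones satisfy $\E\langle v_f,v_{f'}\rangle^2=O(1/n)$. As $\E\|v_f\|^4=O(1)$, it follows that
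\[
\E\|S_i\|_F^2=\sum_{f,f'}\E\langle v_f,v_{f'}\rangle^2=O(n).
\]
Neither $G_0$ nor $S_i$ involves $\x_j$. Integrating over $\x_j$ first, we get
\begin{align*}
\E\big[r_e'^\top G_0S_iG_0r'_e\big]&=\E\tr\big(C_r(\x_i)\,G_0S_iG_0\big)\\
&\le\big(\E\|C_r\|_F^2\big)^{1/2}\big(\E\|S_i\|_F^2\big)^{1/2}=o(1).
\end{align*}
For $S_j$ we integrate over $\x_i$ first. By \eqref{eq:Delta} and $|\ell_e'^\top\Delta r'_e|\le\|\ell'_e\|\,(r_e'^\top\Delta r'_e)^{1/2}$, we conclude that
\begin{equation}\label{eq:cavity}
\E\big[r_e'^\top\Delta r'_e\big]+\E\big|\ell_e'^\top\Delta r'_e\big|\longrightarrow0 .
\end{equation}

\paragraph{Step 4: replacement.}
The matrix $G_0$ is independent of $(\x_i,\x_j)$, so \eqref{eq:qf} applies to it. Together with \eqref{eq:cavity}, this gives
\begin{equation}\label{eq:form}
(\ell'_e+r'_e)^\top G\,(\ell'_e+r'_e)=\ell_e'^\top G\ell'_e+\tr(G_0T')/M+o_{L^1}(1).
\end{equation}
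We do not need to estimate $\ell_e'^\top G\ell'_e$, because it also appears for the Gaussian column. Indeed, $g_e$ is independent of $(G,\ell'_e)$, and
\[
\E(\ell_e'^\top Gg_e)^2\le\|T'/M\|\,\E\|\ell'_e\|^2,\qquad
\Var(g_e^\top Gg_e\mid G)\le2\|T'/M\|_F^2,
\]
while $|\tr(\Delta T')|/M\le\sqrt{2n}\,\|T'/M\|_F$. All three bounds tend to $0$ by \eqref{eq:overlap}. Thus \eqref{eq:form} also holds with $g_e$ in place of $r'_e$.

Finally,
\[
\log\det\Big(I+\eta\sum_fv_fv_f^\top\Big)=-\log\det G+\log\big(1+\eta\,v_e^\top Gv_e\big),
\]
and $x\mapsto\log(1+\eta x)$ is $\eta$-Lipschitz on $[0,\infty)$. Switching $v_e$ from $\ell'_e+r'_e$ to $\ell'_e+g_e$ therefore changes the expected log-determinant by $o(1)$. After $M=O(p)$ switches the total change is $o(p)$. Lemma~\ref{lem:dist} gives $\dist(L'+R',L'+N')\to0$.\qed

\section{Proof of \eqref{eq:as}}\label{app:as}

Changing one observation changes $n-1$ columns of $\Theta$. By the rank inequality, it moves $F^{\bt}(\lambda)$ by at most $n/p$. The bounded differences inequality \cite{BLM} gives
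\[
\PP\big(|F^{\bt}(\lambda)-\E F^{\bt}(\lambda)|>\varepsilon\big)\le2\exp\big(-2\varepsilon^2p^2/n^3\big).
\]
This is summable because $p^2/n^3\asymp n$, and \eqref{eq:as} follows from the Borel--Cantelli lemma.

In Section~\ref{sec:critical}, the independent variables are the $n$ factors and the $p$ loadings. Changing one loading changes one row of $\Theta$, so the squared differences add up to at most $n^3/p^2+1/p=O(1/n)$. The same argument gives \eqref{eq:as} under the joint law. By Fubini's theorem, for almost every realization of the loadings, the convergence holds almost surely over the factors.\qed

\end{document}
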